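# The Exact Asymptotic Price of Converting Between Poisson–Gaussian and Gaussian Noise in Large Images

Claude

*Autonomous unpublished manuscript*

***Abstract*— Images corrupted by mixed Poisson–Gaussian noise are often transformed and then processed as if their noise were Gaussian. We determine the cost of making this assumption true, in total variation, for a whole $N$-pixel image with no spatial regularity. The noise parameters are known, the Gaussian model has the usual square-root mean, and every pixel has variance at least $\lambda$ in photon units. If $\lambda/\log N\to\infty$ and $\log\lambda=o(\log N)$, the necessary and sufficient relative increase of the noise variance is asymptotic to**

$$\left(\frac{36\,(1+2s^2/\lambda)^2\,\log N}{\pi^2\,\lambda\,\log(\lambda/\log N)}\right)^{1/3},$$

**where $s$ is the read noise. Above this value by any fixed factor, a pixelwise randomized transform has error tending to 0. Below it by any fixed factor, every transform has worst-case error tending to 1. For $\lambda=N^c$, with $0<c<3/4$ and $3/(2c)$ not an integer, the price is of order $\lambda^{-1/3}$ and its exact constant is a step function of $c$. The reverse conversion has the same price. The same law governs conversions between Poisson–Gaussian sensors whose read variances differ by order $\lambda$.**

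***Index Terms*— Denoising, mixed Poisson–Gaussian noise, variance stabilization, dithering, Le Cam deficiency, moment problem.**

## I. INTRODUCTION

### A. Denoising Background

Most denoisers, and most rules for tuning them, are designed for white Gaussian noise. Fluorescence microscopy instead produces photon noise mixed with read noise. One response is to redesign each tool. Le Montagner, Angelini and Olivo-Marin [1] do this for Stein's unbiased risk estimator (SURE). Their estimator, PG-URE, is evaluated through a Taylor approximation and a skewed two-point probe, which they optimize using the positivity of Hankel matrices.

The other response, also tested in [1], is to transform the data. The generalized Anscombe transform [2], [3] makes the noise approximately Gaussian, and a shift makes it approximately Poisson [4]. These approximations concern individual pixels. Stabilizing the variance leaves some skewness [5], and a large image has enough pixels to reveal it. A guarantee proved for Gaussian noise therefore need not hold after the transform.

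### B. Noise Conversion and Earlier Work

We ask how much signal-to-noise ratio must be given up for the *whole* transformed image to be indistinguishable from a Gaussian one. Such a conversion transfers all Gaussian denoisers and tuning rules at once.

This is a question about Le Cam's deficiency [6]. For Poisson counts of mean $v$, Brown, Carter, Low and Zhang [7, Th. 4] show that a uniformly dithered square root has squared Hellinger error $(7+o(1))/(96v)$; see also [8]. For $N$ unrelated pixels, this guarantee requires $v\gg N$. The rates of Ray and Schmidt-Hieber [9] concern smooth intensities. The idea of comparing experiments at the cost of extra observations goes back to Le Cam [10]. For pure Poisson noise, the classical Poisson mixture formula for the noncentral chi-square law produces a folded Gaussian exactly, but doubles the variance. The closest method is that of Lou, Bresler and Pananjady [11], who build approximate Markov kernels from a Gaussian source at a polylogarithmic loss of signal-to-noise ratio.

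Here the loss factor tends to 1, and we find the leading term of its excess over 1, with a matching converse. As in [11], we start from a formal solution that need not be positive. We replace it by a Gauss quadrature. Moment matching under Gaussian smoothing is a familiar device [12], and our two-node quadrature is, up to location and scale, the probe of [1, Eq. (20)]. The converse shows that Hankel positivity constrains every possible conversion.

### C. Paper Outline

Sec. II states the results, and Sec. III constructs the conversion. Sec. IV proves its optimality and applies it to denoising. Three lemmas are proved in the appendices.

## II. THE PRICE OF A NOISE CONVERSION

### A. Noise Models

Throughout, $G$ denotes a standard normal variable independent of everything else. A pixel of intensity $x$ is recorded as $y=\zeta z+\sigma G$, with $z\sim\mathcal P(x/\zeta)$ and $\zeta,\sigma$ known. Put $s=\sigma/\zeta$ and $v=x/\zeta+s^2$. We consider the models

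$$\begin{aligned}
\mathsf P_s(v):&\quad Y=y/\zeta+s^2=z+s^2+sG,\qquad z\sim\mathcal P(v-s^2),\\
\mathsf G(v):&\quad u=2\sqrt v+G .
\end{aligned}\tag{1}$$

The model $\mathsf G$ is the goal of variance stabilization, and $\mathsf P_0$ is the shifted Poisson model. Set $\rho(v)=s^2/v$ for $\mathsf P_s$, and $\rho(v)=-1/2$ for $\mathsf G$.

Choose a source $\mathsf M_1$ and a target $\mathsf M_2$ among these models, with the convention $s_i=0$ for $\mathsf G$. The conversion error at price $\tau\ge0$ is

$$\delta_N(\tau)=\inf_{\mathcal K}\ \sup_{\boldsymbol v\in[\lambda,\infty)^N}\mathrm{TV}\left(\mathcal K\bigotimes_{k}\mathsf M_1(v_k),\ \bigotimes_k\mathsf M_2\Big(\frac{v_k}{1+\tau}\Big)\right).\tag{2}$$

The infimum is over all Markov kernels acting on the whole image, and $\mathrm{TV}$ takes values in $[0,1]$. After rescaling, $\mathsf G(v/(1+\tau))$ is $\mathcal N(2\sqrt v,1+\tau)$.

All limits are along sequences of problems satisfying

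$$s_1^2\le\lambda,\qquad(1+\tau)s_2^2\le\lambda,\qquad \Delta:=|\rho_1(\lambda)-\rho_2(\lambda)|\ge\Delta_0,\tag{3}$$

with $\Delta_0>0$ fixed. The first two conditions make the models well defined. The third is automatic between $\mathsf P_s$ and $\mathsf G$, where $\Delta=1/2+s^2/\lambda$.

### B. A Moment Problem

Let $\Psi$ be a real power series with $\Psi(0)=0$. Its *formal moments* are $\mathfrak m_j=(e^\Psi)^{(j)}(0)$. We call $\Psi$ *$n$-positive* if the Hankel matrix $(\mathfrak m_{i+j})_{0\le i,j\le n}$ is positive definite.

In that case, for each $m\le n+1$, Gauss quadrature gives a probability law with $m$ atoms and moments $\mathfrak m_0,\dots,\mathfrak m_{2m-1}$. For $m\le n$, its moment of order $2m$ is at most $\mathfrak m_{2m}$ [13]. Adding independent variables shows that a sum of $n$-positive series is $n$-positive. The property is also preserved by rescaling $t$ and by adding linear terms. Define

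$$\beta_n=\inf\{\beta>0:\ \beta(t^2/2+t^3/6)\text{ is }n\text{-positive}\}.\tag{4}$$

Rescaling and adding a Gaussian term show that, for $w>0$,

$$wt^2/2+\gamma t^3/6\ \text{ is }n\text{-positive if }w^3>\beta_n\gamma^2,\text{ and is not if }w^3<\beta_n\gamma^2.\tag{5}$$

The Hankel determinants of sizes 3 and 4 in (4) have the signs of $2\beta-1$ and $4\beta^2-8\beta-3$. Hence $\beta_2=1/2$ and $\beta_3=1+\sqrt7/2$. The next two lemmas are proved in Appendices A and B.

*Lemma 2.1:* Let $h$ have real Taylor coefficients and $h(0)=0$. If $h$ is analytic with $|h|\le n$ on $|t|\le100\sqrt n$, then $t^2/2+h(t)$ is $n$-positive.

*Lemma 2.2:* $\beta_n/n\to96/\pi^2$.

### C. Main Results

For $n\ge2$, put

$$\tau_n=(\beta_n\Delta^2/\lambda)^{1/3}.\tag{6}$$

*Theorem 2.3 (one pixel):* Assume (3). Let $n\ge2$ be constant or tend to infinity, with $n/\lambda\to0$. Suppose that $\tau/\tau_n\to a\in[0,\infty)$.

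1) If $a>1$, there is a kernel whose Hellinger error is at most $\tau_n^{(n+1)(1-o(1))}$, uniformly in $v\ge\lambda$.
2) If $a<1$, then $\delta_1(\tau)\ge\tau_n^{\,n(1+o(1))}$.

*Theorem 2.4 (whole image):* Assume (3), $N\to\infty$ and $\lambda/\log N\to\infty$. Suppose that

$$\nu=\frac{3\log N}{2\log(\lambda/\log N)}$$

tends either to infinity or to a non-integer limit greater than 2. Put $\tau^\star=\tau_{\lfloor\nu\rfloor}$. If $\tau/\tau^\star\to a\in[0,\infty)$, then

$$\delta_N(\tau)\longrightarrow\begin{cases}0&\text{if }a>1,\\1&\text{if }a<1.\end{cases}\tag{7}$$

For $a>1$, a pixelwise kernel suffices. If $\log\lambda=o(\log N)$, then

$$\tau^\star\sim\left(\frac{144\,\Delta^2\log N}{\pi^2\lambda\log(\lambda/\log N)}\right)^{1/3}.\tag{8}$$

For example, let $\lambda=N^c$. Then $(\tau^\star)^3\lambda/\Delta^2$ eventually equals $1/2$ for $1/2<c<3/4$, and $1+\sqrt7/2$ for $3/8<c<1/2$. The price depends on the two models only through $\Delta$, so it is the same in both directions.

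## III. CONSTRUCTION OF AN OPTIMAL CONVERSION

### A. Scales and Cumulants

Under the hypotheses of Theorem 2.3, write

$$\eta=\tau_n,\qquad \ell=\log(1/\eta),\qquad L=n\ell,\qquad \alpha=1/(1+\tau).$$

Lemma 2.2 gives $\eta^3\lambda\asymp n$. Thus $\eta\to0$ and $n\ll L\ll\eta^2\lambda$. The constants $c,C>0$ may change from line to line, and all estimates are uniform in $v$. A quantity is *negligible* if it is $O(e^{-CL})$ for every $C$.

In the model $\mathsf G$, put $Y=u^2/4$. In every model the cumulant generating function of $Y$ is then affine in $v$:

$$K(v,p)=vA(p)+B(p).$$

| Model | $A(p)$ | $B(p)$ |
|---|---|---|
| $\mathsf P_s$ | $e^p-1$ | $-s^2(e^p-1-p-p^2/2)$ |
| $\mathsf G$ | $p/(1-p/2)$ | $-\frac12\log(1-p/2)$ |

We say that $\mathsf P_s$ has *weak read noise* if $s^2<\eta^2\lambda$. To *strip* such a model is to delete the term $sG$ from $Y$, which subtracts $s^2p^2/2$ from $B$. With or without stripping, for complex $|p|\le c$ and $v\ge\lambda/2$,

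$$\begin{aligned}
B(p)&=-s^2p^3/6+O(|p|+\eta^2\lambda|p|^2+\lambda|p|^4),\\
K(v,p)&=vp+vp^2/2+O\big(|p|+v|p|^2(\eta^2+|p|)\big).
\end{aligned}\tag{9}$$

All our tail bounds for $Y$ follow from (9) by Chernoff's inequality.

### B. A Formal Dither

Near $p=0$, define

$$q(p)=A_1^{-1}(\alpha A_2(p)),\qquad r(p)=q(p)-\alpha p,\qquad d(p)=B_2(p)-B_1(q(p)).$$

Under the source model, we have the exact identity

$$\mathbb E_v\,e^{q(p)Y+d(p)}=e^{K_2(\alpha v,p)}.\tag{10}$$

If $Z\sim\mathcal P(Y)$, then $(1+r)^Z$ has conditional mean $e^{rY}$. This suggests adding to $\alpha Y$ a perturbation whose cumulant generating function, given $Z=k$, is

$$\Psi_k(p)=k\log(1+r(p))+d(p).$$

This series need not come from a probability law. To examine it, we expand the equation $A_1(q)=\alpha A_2(p)$:

$$r(p)=\frac{\tau p^2}2+\big(A_2'''(0)-A_1'''(0)\big)\frac{p^3}6+O(\eta^2|p|^2+\eta|p|^3+|p|^4).$$

We have $A_i'''(0)-s_i^2/k=1-\rho_i(k)$. Together with (9), this gives, uniformly for real $k\ge\lambda/2$,

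$$\Psi_k(t/\sqrt k)=\frac{\tau t^2}2+\frac{\gamma(k)t^3}6+h_k(t),\qquad\gamma(k)=\frac{\rho_1(k)-\rho_2(k)}{\sqrt k},\tag{11}$$

where

$$h_k=O(\eta n)\quad\text{on every disc }|t|\le C\sqrt{n/\eta}.\tag{12}$$

Here we used $|t|/\sqrt k=O(\eta)$ on these discs. The explicit form of $\rho_i$ also gives $|\gamma(k)|\le(1+o(1))\Delta/\sqrt\lambda$ for $k\ge(1-\eta)\lambda$.

### C. The Conversion Algorithm

Assume $a>1$, and fix $\varepsilon>0$ with $a-2\varepsilon>1$. If the target has weak read noise, we strip it, since its read noise can be added at the end. We call this the *lattice case*.

For $k\ge(1-\eta)\lambda$, put

$$\widetilde\Psi_k(t)=\Psi_k(t/\sqrt k)-\frac{\varepsilon\eta t^2}2
=\Big[\frac{(\tau-2\varepsilon\eta)t^2}2+\frac{\gamma(k)t^3}6\Big]+\Big[\frac{\varepsilon\eta t^2}2+h_k(t)\Big].$$

Eventually, the first bracket is $n$-positive by (5), and the second by (12) and Lemma 2.1. Hence so is $\widetilde\Psi_k$.

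Let $\widetilde D_k$ follow its $m$-node Gauss quadrature, with $m=n+1$ if $n$ is constant and $m=n$ if $n\to\infty$. Put

$$D_k=\widetilde D_k\,\mathbf 1\{|\widetilde D_k|\le\sqrt n\},\qquad V_k=\sqrt k\,(D_k+\sqrt{\varepsilon\eta}\,G).$$

The conversion has three steps.

1) Draw $Z\sim\mathcal P(Y_+)$. If $Z<(1-\eta)\lambda$, return any fixed value.
2) Form $Y'=\alpha Y+V_Z$, using independent randomness. In the lattice case, draw $Y'$ instead from $s_2^2+\mathbb Z$, with weights proportional to the normal density of mean $\alpha Y+\sqrt Z D_Z$ and variance $\varepsilon\eta Z$.
3) Return $2\sqrt{Y'_+}$ for the target $\mathsf G$, $Y'+s_2G$ in the lattice case, and $Y'$ otherwise.

*Lemma 3.1:* For fixed $C$, uniformly in $k\ge(1-\eta)\lambda$ and complex $|p|\le C\sqrt{L/k}$,

$$\big|\mathbb Ee^{pV_k}-e^{\Psi_k(p)}\big|\le\eta^me^{o(L)}.\tag{13}$$

*Proof:* We first show that $\mathbb E\widetilde D_k^{2m}\le(C\eta n)^m$. We have $|\widetilde\Psi_k|\le Cn$ on $|t|\le\sqrt{n/\eta}$. If $m=n$, the claim follows from Cauchy's estimate for $\mathfrak m_{2n}$.

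If $n$ is constant, the series $\widetilde\Psi_k(t/\sqrt\eta)$ approach the compact family $(a-\varepsilon)t^2/2+\kappa t^3/6$, $\kappa^2\le1/\beta_n$. All members of this family are $n$-positive. Quadrature nodes depend continuously on the moments, so $\widetilde D_k=O(\sqrt\eta)$, and the claim holds again.

Now let $|t|\le C\sqrt L$, so that $e^{|t|\sqrt n}=e^{o(L)}$. Expand $\mathbb Ee^{tD_k}$ and $e^{\widetilde\Psi_k(t)}$ to degree $2m-1$. Both remainders are at most $(C\eta\ell)^me^{o(L)}$, by the moment bound and Cauchy's estimate respectively. The two Taylor polynomials differ only through the truncation, hence by at most

$$\sum_{j<2m}\frac{(|t|\sqrt n)^j}{j!}\,\frac{\mathbb E\widetilde D_k^{2m}}{n^m}\le(C\eta)^me^{o(L)}.$$

Finally, $(C\ell)^m$ and $|e^{\varepsilon\eta t^2/2}|$ are $e^{o(L)}$. ■

### D. Accuracy: Proof of Theorem 2.3, Part 1

Fix $v\ge\lambda$, and put

$$H=\sqrt{L\ell},\qquad T=3\sqrt L,\qquad\mathcal E=\{|Z-v|\le H\sqrt v\}.$$

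The probability of $\mathcal E^c$ is negligible. On $\mathcal E$ we have $Y>0$ and $Z\ge(1-\eta)\lambda$, because $H=o(\eta\sqrt\lambda)$.

For now, use the continuous version of Step 2. Let $X=(Y'-\alpha v)/\sqrt v$, and let $X_2$ be the target variable $Y$ standardized in the same way. Write

$$F(t)=\mathbb E[e^{tX};\mathcal E],\qquad F_2(t)=\mathbb Ee^{tX_2},\qquad t=w+i\omega,\quad p=t/\sqrt v,\quad|w|\le T.$$

*1) Low frequencies:* Let $|\omega|\le10\sqrt L$. By (9) and (13),

$$F(t)=\mathbb E\big[e^{\alpha p(Y-v)+\Psi_Z(p)};\mathcal E\big]+O\big(\eta^me^{w^2/2+o(L)}\big).$$

Since $r(p)=O(L/v)$ and $d(p)=O(L)$, the integrand has second moment $e^{O(L)}$. By the Cauchy–Schwarz inequality, removing $\mathcal E$ has a negligible effect. Averaging over $Z$ then produces $e^{rY_+}$, which can be replaced by $e^{rY}$ for the same reason. Identity (10) yields

$$|F(t)-F_2(t)|\le\eta^me^{w^2/2+o(L)}.\tag{14}$$

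*2) High frequencies of the output:* We have

$$F(t)=\sum_{|k-v|\le H\sqrt v}\mathbb E[e^{\alpha p(Y-v)};Z=k]\;\mathbb Ee^{pV_k},\qquad|\mathbb Ee^{pV_k}|\le e^{o(L)-\varepsilon\eta\omega^2/4}.\tag{15}$$

The integral of $|F|$ over $|\omega|\ge H/\sqrt\eta$ is therefore negligible. For smaller $|\omega|$ we have $p=o(1)$, and we use

$$\mathbb E[e^{\alpha p(Y-v)};Z=k]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ik\varphi}\,\mathbb Ee^{\alpha p(Y-v)+Y_+(e^{i\varphi}-1)}\,d\varphi.\tag{16}$$

Fix a small $\varphi_0>0$. For $|\varphi|\ge\varphi_0$, the integrand is $O(e^{-cv})$, since $\mathbb P(Y<v/2)\le e^{-cv}$. For $|\varphi|\le\varphi_0$, replacing $Y_+$ by $Y$ costs $O(e^{-cv})$, by (9). With $\xi=\sqrt v\,\varphi$, the logarithm of the modulus is then

$$\tfrac12\big(\alpha^2w^2-(\alpha\omega+\xi)^2-\xi^2\big)+O\big(1+(\varphi_0+o(1))(|t|^2+\xi^2)\big).$$

For small $\varphi_0$, this is at most $w^2-(\omega^2+\xi^2)/6+C$. Thus (16) is $O(v^{-1/2}e^{w^2-\omega^2/6}+e^{-cv})$. Summing the $O(H\sqrt v)$ terms of (15) gives

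$$\int_{|\omega|\ge10\sqrt L}|F(w+i\omega)|\,d\omega\le e^{w^2-16L}.\tag{17}$$

*3) High frequencies of the target:* Let $f_2$ be the density of $X_2$. In the lattice case, let it be $\sqrt v$ times the mass function, and restrict $w$ to lattice points. Fourier inversion gives

$$f_2(w)=\frac1{2\pi}\int F_2(t)e^{-tw}\,d\omega,\tag{18}$$

over $|\omega|\le\pi\sqrt v$ in the lattice case and over $\mathbb R$ otherwise. For a Poisson–Gaussian target, with $\mu=\alpha v-s_2^2$,

$$\frac{|F_2(t)|}{F_2(w)}=\exp\Big(-\mu e^{w/\sqrt v}\big(1-\cos\tfrac{\omega}{\sqrt v}\big)-\frac{s_2^2\omega^2}{2v}\Big),$$

the last term being absent in the lattice case. This ratio is at most $e^{-\omega^2/6}$ for $|\omega|\le\pi\sqrt v$.

Outside the lattice case, the remaining frequencies are negligible. This is immediate if $s_2^2\ge v/3$. Otherwise $\mu\ge v/2$, and the period centered at $2\pi j\sqrt v$ contributes $O(e^{-s_2^2j^2})$ to the integral of the ratio, with $s_2^2\gg L$.

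For the target $\mathsf G$, (18) is an improper integral. The formula $A(p)=-2+4/(2-p)$ gives the same bound $e^{-\omega^2/6}$ for $|\operatorname{Im}p|\le2$. By Jordan's lemma, the rest of the contour can be bent to the right along $\operatorname{Im}p=\pm2$. There $\operatorname{Re}A\le-1$, and the inversion factor $e^{-p(\alpha v+w\sqrt v)}$ decays exponentially. These rays contribute $O(e^{-cv})$.

*4) Hellinger distance:* Let $f$ be the density of $X$ restricted to $\mathcal E$. It satisfies (18) over $\mathbb R$, with $F$ in place of $F_2$. Since $\eta^m\ge e^{-3L/2}$, the three preceding steps give

$$|f(w)-f_2(w)|\le\eta^me^{-w^2/2+o(L)},\qquad|w|\le T.\tag{19}$$

On this range we also have $f_2(w)\ge e^{-w^2-o(L)}$. For $\mathsf G$, this follows from the explicit density. For a Poisson–Gaussian target, one of the two components carries at least half of the variance. If the read noise does, restrict to $|z-\mu|\le2\sqrt v$ and bound the normal density. Otherwise, apply Stirling's formula to the counts within $s_2+1$ of $\mu+w\sqrt v$.

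By (9), (15) and Chernoff's inequality, both $X$ and $X_2$ put mass at most $e^{-9L/2+o(L)}$ outside $[-T,T]$. Their squared Hellinger distance, $\int(\sqrt{dP}-\sqrt{dQ})^2$, is therefore at most

$$\int_{-T}^T\frac{(f-f_2)^2}{f_2}+e^{-9L/2+o(L)}\le\eta^{2m}e^{o(L)}.\tag{20}$$

In the lattice case, Poisson summation shows that the normal weights in Step 2 sum to $1+O(e^{-c\eta\lambda})$, whatever their center. On $\mathcal E$, the output thus has masses $f(w)/\sqrt v$ and exponential moments $F(\pm T)$, up to negligible relative errors. So (20) holds with a sum in place of the integral.

Step 3 cannot increase the distance. For the target $\mathsf G$ it reproduces $|u|$, which differs from $u$ with negligible probability. Since $\eta^me^{o(L)}=\eta^{(n+1)(1-o(1))}$, part 1 follows. ■

## IV. OPTIMALITY AND APPLICATION

### A. Proof of Theorem 2.3, Part 2

We show that any accurate conversion adds a perturbation with nearly the formal moments of Sec. III-B.

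Let $a<1$. Suppose that, for some fixed $b\in(1,2)$ and along a subsequence, a kernel has error at most $e^{-bL}$. It suffices to derive a contradiction. Call a quantity *small* if its modulus is at most $e^{-bL+o(L)}$.

If the source has weak read noise, we strip it, since the kernel can add that noise itself. The target is not stripped. Put

$$R=\sqrt{n\lambda},\qquad J=[\lambda,\lambda+10R],\qquad v_0=\lambda+2R.$$

We use the following *continuation principle*. Let a function be analytic and bounded by $e^{o(L)}$ on $|t|\le\sqrt n\,\ell^{1/4}$. If it is small on $[0,\sqrt n]$ or on $[-\sqrt n,0]$, then it is small on every disc $|t|\le C\sqrt n$. This follows from the two-constants theorem, because the harmonic measure of the segment tends to 1 uniformly on the smaller disc.

The next lemma is proved in Appendix C.

*Lemma 4.1:* Let $g$ be a real function of the source observation, with $|g|\le e^{o(L)}$. If $\mathbb E_vg$ is uniformly small on $J$, then $\mathbb E_{v_0}[g\,e^{\theta(Y-v_0)}]$ is uniformly small for $0\le\theta\le\sqrt{n/\lambda}$.

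Express the output of the kernel on the $Y$ scale, and clip it to the interval $\alpha v_0\pm4\sqrt{L\lambda}$. Call the result $\bar Y$. For $p=t/\sqrt\lambda$ with $-\sqrt n\le t\le0$, define

$$g=\mathbb E\big[e^{p(\bar Y-\alpha v_0)}\,\big|\,\text{source}\big]-e^{q(p)Y+d(p)-\alpha pv_0}\,\mathbf 1\{|Y-v_0|\le4\sqrt{L\lambda}\}.$$

Both terms are bounded by $e^{O(\sqrt{nL})}=e^{o(L)}$. For $v\in J$, the accuracy of the kernel lets us replace $\bar Y$ by the clipped target, with a small error in $\mathbb E_vg$. Removing the clipping and the indicator costs $e^{-4L+o(L)}$, by (9) and the Cauchy–Schwarz inequality. The two expectations then cancel by (10). Hence $\mathbb E_vg$ is small on $J$.

Apply Lemma 4.1 with $\theta=-\alpha p$, and remove the indicator again. The real random variable $D=(\bar Y-\alpha Y)/\sqrt\lambda$ satisfies

$$\mathbb E_{v_0}e^{tD}=e^{\Xi(t)}+\text{small},\qquad\Xi(t)=K_1(v_0,r(p))+d(p).\tag{21}$$

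Both main terms are analytic and bounded by $e^{o(L)}$ on $|t|\le\sqrt n\,\ell^{1/4}$. By the continuation principle, (21) holds for all complex $|t|\le\sqrt n$.

On the discs of (12) we have $r=O(\eta^3)$, so

$$\Xi(t)-\Psi_\lambda(p)=O(R|r|+\lambda|r|^2)=O(\eta n).$$

Thus $\Xi(t)=\tau t^2/2+\gamma(\lambda)t^3/6+h(t)$, where $h$ satisfies (12).

Fix $\varepsilon>0$ with $a'=a+2\varepsilon<1$. By Lemma 2.1, there is a real variable $D'$ whose first $2n$ moments are the formal moments of $\varepsilon\eta t^2/2-h(t)$. Take it independent of $D$, and put

$$D^\ast=\frac{D+D'+\sqrt{(a'-\varepsilon)\eta-\tau}\;G}{\sqrt{\eta n}}.$$

We compare the moments of $D^\ast$ with the formal moments of

$$a'\eta t^2/2+\gamma(\lambda)t^3/6,\tag{22}$$

rescaled by the same factor $\sqrt{\eta n}$. By (21) and Cauchy's estimate on $|t|=\sqrt n$, the difference at order $j\le2n$ is at most

$$j!\,n^{-j}\eta^{-j/2}e^{-bL+o(L)}\le e^{-(b-1)L+o(L)}.\tag{23}$$

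In particular, $D^\ast$ has bounded second moment. It also has an independent Gaussian component with variance of order $1/n$. Its density is therefore at least $e^{-Cn}$ on $[-1,1]$. The coefficients of Legendre polynomials grow at most exponentially, so the Hankel matrix of $D^\ast$ of size $n+1$ has smallest eigenvalue at least $e^{-Cn}$.

Since $L/n\to\infty$, the perturbation (23) preserves positive definiteness. Hence (22) is $n$-positive. But $(a'\eta)^3<\eta^3=\beta_n\gamma(\lambda)^2$, contradicting (5). ■

### B. From One Pixel to the Whole Image

Kernels that mix pixels cannot avoid the one-pixel obstruction.

*Lemma 4.2:* $\delta_N\ge1-3\exp(-N\delta_1^2/18)$.

*Proof:* The source is dominated and the sample spaces are Euclidean. By Le Cam's randomization criterion [6], $\delta_1$ is therefore the supremum of $\mathcal R_1-\mathcal R_2$, where $\mathcal R_i$ is the Bayes risk in model $i$. The supremum is over finitely supported priors, finite action sets and losses in $[0,1]$.

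Choose such a problem with $\mathcal R_1-\mathcal R_2\ge\delta_1/2$. Draw the $v_k$ independently from its prior, and apply the target's Bayes rule to every pixel. On a true target image, the average loss is below $\mathcal R_2+\delta_1/6$ except with probability $e^{-N\delta_1^2/18}$, by Hoeffding's inequality.

Now consider a converted image. Given the source image and the output, the $v_k$ are independent and follow their one-pixel posterior laws. Each conditional expected loss is at least the corresponding posterior Bayes risk. These posterior risks are independent with mean $\mathcal R_1$. Two applications of Hoeffding's inequality show that the average loss is at least $\mathcal R_1-\delta_1/3\ge\mathcal R_2+\delta_1/6$, except with probability $2e^{-N\delta_1^2/18}$.

The prior average of the total variation error is at least the difference between the probabilities of this event in the two situations. ■

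*Proof of Theorem 2.4:* If $\nu$ converges, take $n=\lfloor\nu\rfloor$. If $\nu\to\infty$, take $n=\lfloor(1+a)\nu/2\rfloor$. In the second case, Lemma 2.2 gives $\tau/\tau_n\to a(2/(1+a))^{1/3}$, which lies on the same side of 1 as $a$. In both cases $n/\lambda\to0$ and

$$\ell=\tfrac13\log(\lambda/n)+O(1)\sim\tfrac13\log(\lambda/\log N),$$

so $\log N\sim2\nu\ell$.

If $a>1$, then $\lim(n+1)/\nu>1$. By Theorem 2.3, the squared Hellinger error per pixel is $o(1/N)$. Squared Hellinger distances are subadditive over products, so $\delta_N\to0$.

If $a<1$, then $\lim n/\nu<1$. Theorem 2.3 gives $N\delta_1^2\to\infty$, and Lemma 4.2 gives $\delta_N\to1$. Finally, (8) follows from Lemma 2.2. ■

### C. Application to Denoising and Parameter Tuning

*Corollary 4.3:* Let $\lambda,N$ be as in Theorem 2.4, with $s^2\le\lambda$, $\Delta=1/2+s^2/\lambda$ and $\tau=a\tau^\star$ for a fixed $a>1$. Take any image class in $[\lambda,\infty)^N$ and any loss with values in $[0,1]$. Let $\mathcal R_{\rm PG}$ be the minimax risk under $\mathsf P_s$, and $\mathcal R_{\rm G}(V)$ the minimax risk under $\mathcal N(2\sqrt{\boldsymbol v},V\,\mathrm{Id})$. Then, uniformly over classes and losses,

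$$\mathcal R_{\rm G}\Big(\frac1{1+\tau}\Big)-o(1)\le\mathcal R_{\rm PG}\le\mathcal R_{\rm G}(1+\tau)+o(1).$$

*Proof:* Running a procedure on converted data changes its risk by at most the total variation error. For the right inequality, convert $\mathsf P_s$ to $\mathsf G$. For the left one, convert $\mathsf G$ to $\mathsf P_s$ with floor $(1+\tau)\lambda$, which changes $\tau^\star$ by a factor $1+o(1)$. ■

The transfer holds procedure by procedure and requires only measurability. For instance, one may tune a denoiser on the converted image by Gaussian Monte Carlo SURE [14]. The risk curve, the selected parameter and the denoised image then have a joint law within $o(1)$ of their law under Gaussian noise. Every high-probability guarantee in the stabilized domain carries over, without the second-order probe of [1].

## V. CONCLUSION

In the regimes of Theorem 2.4, the cost of converting one noise model into another is set by their difference in skewness and by the Hankel thresholds $\beta_n$. A pixelwise quadrature dither attains this cost, and no processing of the whole image lowers it.

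The results are asymptotic, and we have not evaluated the algorithm numerically. The price is that of transferring all procedures at once, so a particular task may cost less. We have not determined it for $\lambda=O(\log N)$, for $\lambda\ge N^{3/4}$, at integer limits of $\nu$, or for Gaussian targets with other mean functions.

## APPENDIX A
## PROOF OF LEMMA 2.1

Let $M=e^{t^2/2+h}$, $\mathcal D_0=1$ and $\mathcal D_k=\det(M^{(i+j)})_{0\le i,j<k}$. Jacobi's determinant identity reads

$$\mathcal D_{k+1}\mathcal D_{k-1}=a_k\mathcal D_k^2,\qquad a_k=(\log\mathcal D_k)''.$$

Wherever the determinants do not vanish, it gives the Toda recursion $a_{k+1}-2a_k+a_{k-1}=(\log a_k)''$. Write $a_k=k(1+e_k)$ and $f_k=e_k'/(1+e_k)$. Summing the recursion twice gives

$$e_k=h''+\sum_{j=1}^{k-1}(1-j/k)f_j'.\tag{24}$$

We use weighted estimates of Nagumo type [15]. Put $S=40\sqrt n$ and $d_k(t)=S-20\sqrt k-|t|$. On $|t|\le S$, Cauchy's estimates give $|h''|\le1/4$ and $|h'''|\le1/(4S)$. We claim that, for $k\le n$, on the disc $d_k>0$,

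$$\mathcal D_k\ne0,\qquad|e_k|\le\tfrac12,\qquad|e_k'|\le\tfrac12(Sd_k)^{-1/2}.$$

This holds for $k=1$. Assume it for all $j<k$. Jacobi's identity gives $\mathcal D_k\ne0$. Also $|f_j|\le(Sd_j)^{-1/2}$, so Cauchy's estimates with radius $d_j/2$ give

$$|f_j'|\le3S^{-1/2}d_j^{-3/2},\qquad|f_j''|\le12S^{-1/2}d_j^{-5/2}.$$

Put $i=k-j$ and $\kappa=10/\sqrt k$. Then $d_j\ge d_k+i\kappa$ and $1-j/k=i\kappa^2/100$. Comparing sums with integrals, we obtain

$$\sum_{j<k}(1-j/k)|f_j'|\le\frac{3}{100\sqrt S}\sum_{i<k}\frac{\kappa}{\sqrt{i\kappa}}\le\frac3{100},$$

$$\sum_{j<k}(1-j/k)|f_j''|\le\frac{12}{100\sqrt S}\sum_{i\ge1}\frac{\kappa}{(d_k+i\kappa)^{3/2}}\le\frac{24}{100\sqrt{Sd_k}}.$$

Substitution in (24) and its derivative completes the induction. At $t=0$ we get $a_k>0$ for $1\le k\le n$. Hence $\mathcal D_1(0),\dots,\mathcal D_{n+1}(0)$ are positive. ■

## APPENDIX B
## PROOF OF LEMMA 2.2

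### A. An Airy Weight and Its Equilibrium Interval

Put $W(x)=e^{Mx}\operatorname{Ai}(M^{2/3}x)$. The Laplace transform of the Airy function gives

$$\int e^{Mtx}W(x)\,dx=M^{-2/3}e^{M(1+t)^3/3},\qquad t>-1.$$

So the series in (4), with $\beta=2M$, is $n$-positive exactly when $\int P^2W>0$ for all nonzero real polynomials $P$ of degree at most $n$.

Let $I(x)=-x+\frac23x_+^{3/2}$. The classical Airy asymptotics give $|W|\le Ce^{-MI}$ on $\mathbb R$, and $W\ge cM^{-1/6}e^{-MI}$ on compact subsets of $(0,\infty)$. Moreover, $W>0$ on $[0,\infty)$.

For $\chi>0$, the field $Q=I/(2\chi)$ is convex and grows at least linearly. We use three known facts about such fields.

1) The support of the equilibrium measure is an interval $S_\chi$, which increases with $\chi$. It is determined by $\langle Q'\rangle=0$ and $\langle xQ'\rangle=1$, where brackets denote the arcsine average over the interval [16, Sec. IV.1].
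2) If $\deg P\le n$, then $|P|e^{-nQ}\le e^{-n\Phi}\max_{S_\chi}|P|e^{-nQ}$ on $\mathbb R$ [16, Sec. III.2]. Here $\Phi$ is the effective potential, which is continuous and vanishes on $S_\chi$. By convexity, it is positive outside $S_\chi$ and grows at least linearly.
3) Every continuous function vanishing outside $S_\chi$ is a uniform limit of functions $P_ne^{-nQ}$ with $\deg P_n\le n$ [17].

Suppose that $S_\chi=[0,b]$. The first equation gives $2\sqrt b/\pi=1$. The second gives

$$2\chi=\frac{4b^{3/2}}{3\pi}-\frac b2=\frac{\pi^2}{24}.$$

The left endpoint of $S_\chi$ is therefore positive for $\chi<\pi^2/48$ and negative for $\chi>\pi^2/48$.

### B. Positivity

Let $\chi<\pi^2/48$ and $M=n/\chi$. Normalize $P$ by $\max_{S_\chi}P^2e^{-MI}=1$. By fact 2, $\int_{-\infty}^0P^2|W|\le Ce^{-cn}$.

Let $U\subset S_\chi$ be an interval of length $1/n$ containing a maximum point. The factor $e^{-MI}$ varies by a bounded ratio on $U$. Expansion in Legendre polynomials gives $\int_UP^2\ge|U|\max_UP^2/(n+1)^2$. Hence $\int_0^\infty P^2W\ge cn^{-4}$. For large $n$, it follows that $\beta_n\le2n/\chi$.

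### C. Failure of Positivity

Let $\chi>\pi^2/48$. Apply fact 3 to a bump supported in $S_\chi\cap(-\infty,0)$. This gives a fixed real polynomial $P_0$, of degree at most some $d$, such that $\Omega=P_0^2e^{-dI/\chi}$ attains its global maximum at a point $x_0<0$. Normalize this maximum to 1.

Put

$$k=\lfloor(n-n^{0.9})/d\rfloor,\qquad M=kd/\chi,\qquad x_1=-3M^{-2/3},\qquad\kappa=x_1-x_0.$$

For large $n$ we have $\kappa>0$. Since $I'\ge-1$, with equality on the negative axis,

$$e^{-M\kappa}P_0(x-\kappa)^{2k}e^{-MI(x)}\le\Omega(x-\kappa)^k\le1,$$

and the first inequality is an equality for $x\le0$. Fix $\Lambda$ such that $\Omega(x-\kappa)\le e^{-c|x-x_1|}$ whenever $|x-x_1|\ge\Lambda$.

Let $j\sim M^{5/6}$ be odd. Put $U_j(\xi)=T_j(\xi)/(j\xi)$, where $T_j$ is the Chebyshev polynomial. Then $|U_j|\ge1/2$ for $|\xi|\le1/j$, $|U_j|\le1/(j|\xi|)$ for $|\xi|\le1$, and $|U_j|\le(2|\xi|)^j$ elsewhere. The polynomial

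$$P(x)=e^{-M\kappa/2}P_0(x-\kappa)^k\,U_j\big((x-x_1)/\Lambda\big)$$

has degree at most $n$ for large $n$. Split $\int P^2W$ into three regions.

- For $|x-x_1|\le M^{-2/3}/2$, the Airy argument lies in $[-3.5,-2.5]$, where $\operatorname{Ai}$ is strictly negative. Also $\Omega(x-\kappa)^k\ge(1-CM^{-4/3})^k\to1$. This region contributes at most $-c/j$.
- For $M^{-2/3}/2<|x-x_1|\le\Lambda$, the contribution is $O(M^{2/3}/j^2)=o(1/j)$.
- For $|x-x_1|>\Lambda$, it is $O(e^{-cn})$, since $j=o(k)$.

Thus $\int P^2W<0$, and $\beta_n\ge2M\sim2n/\chi$. Letting $\chi\to\pi^2/48$ in both bounds proves the lemma. ■

## APPENDIX C
## PROOF OF LEMMA 4.1

By (9), $\mathbb E_{v_0}e^{\theta(Y-v_0)}=e^{O(n)}$. It therefore suffices to show that $g$ has a small mean under the tilted probability law.

*Gaussian source:* The tilted law of $u$ is the mixture of the laws $\mathcal N(\xi,1)$ with

$$\xi\sim\mathcal N\Big(\frac{2\sqrt{v_0}}{1-\theta/2},\ \frac{\theta}{2-\theta}\Big).$$

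The mean of $\xi$ lies in the interval $2\sqrt J$, at distance at least $\sqrt n$ from its endpoints. So $\xi$ leaves this interval with probability $O(e^{-cR})$, which is negligible because $R\asymp n\eta^{-3/2}\gg L$. The hypothesis on $g$ gives the claim.

*Poisson–Gaussian source:* Tilting replaces $v_0$ by $v'=s_1^2+(v_0-s_1^2)e^\theta\in J$. For a stripped source, this proves the claim.

Otherwise $s_1^2\ge\eta^2\lambda$, and tilting also translates $Y$ by $s_1^2\theta\le R$. We must bound $\psi(s_1^2\theta)$, where $\psi(y)=\mathbb E_{v'}g(Y+y)$.

The function $\Gamma(v)=\mathbb E_vg$ is entire. Differentiating it in $v$ amounts to taking a unit forward difference of $g$. Moreover,

$$|\Gamma^{(j)}(\lambda)|\le\|g\|_\infty\sqrt{j!}\,(2/\lambda)^{j/2}.\tag{25}$$

If $\mu=\lambda-s_1^2\ge\lambda/2$, this holds because the $j$th $\mu$-derivative of the Poisson mass function has $\ell^1$ norm at most $\sqrt{j!/\mu^j}$, by Charlier orthogonality. Otherwise $s_1^2\ge\lambda/2$. We then bound the $j$th difference by a $j$th derivative. The $j$th derivative of the $\mathcal N(0,s_1^2)$ density has $L^1$ norm at most $\sqrt{j!}/s_1^j$, by Hermite orthogonality.

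By (25), $|\Gamma(\lambda+t\sqrt\lambda)|\le\sqrt2\,\|g\|_\infty e^{2|t|^2}$. The continuation principle shows that $\Gamma$ is small on the complex disc $|v-\lambda|\le20R$. For integers $0\le j\le5R$, Cauchy's estimates give

$$|\psi(j)|=|(1+\partial_v)^j\Gamma(v')|\le\sum_{i\ge0}\Big(\frac j{10R}\Big)^i\sup_{|v-\lambda|\le20R}|\Gamma(v)|,$$

which is small.

Finally, interpolate $\psi$ at the $k=8n$ consecutive integers starting from $\lfloor s_1^2\theta\rfloor$. They eventually lie in $[0,5R]$. At the point $s_1^2\theta$, the absolute values of the Lagrange weights sum to at most $2^k=e^{o(L)}$. The interpolation remainder is at most

$$\|\psi^{(k)}\|_\infty\le\|g\|_\infty(\sqrt k/s_1)^k\le\|g\|_\infty(C\eta)^{4n}\le e^{-4L+o(L)}.$$

Hence $\psi(s_1^2\theta)$ is small. ■
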